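\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Range}{Range}

\begin{document}
\title[Pseudoinverse-free methods with momentum]
{On pseudoinverse-free randomized methods with momentum: A short proof of linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Han and Xie proved a global linear convergence bound for pseudoinverse-free randomized methods with heavy ball momentum, valid for linear systems of any rank, consistent or not. We give a short proof of their theorem, with the same hypotheses and constants. We add the squared length of the last step to the squared error and show, in a single computation, that this sum satisfies a \emph{one-step} recursion. No two-term recurrence has to be derived or solved. The computation also gives a better convergence factor, in which the cost of momentum is quadratic rather than linear in the momentum parameter. The companion momentum theorems of Han and Xie are recovered in a few further lines.
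\end{abstract}

\maketitle

\section{Introduction}

A randomized iterative solver reads only a small random part of the data in each step, which makes it attractive for a large linear system
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n},\ b\in\R^m.
\end{equation}
The best known example is the \emph{randomized Kaczmarz} method of Strohmer and Vershynin \cite{SV}. Gower and Richt\'arik \cite{GR} placed it in the \emph{sketch-and-project} family, whose block members solve a small least-squares problem in every step. Pseudoinverse-free methods \cite{DS,HX,Nec} replace that solve by matrix-vector products.

{\bf The heavy ball method.}
Polyak's momentum \cite{Pol} adds a multiple of the previous step to the current one. Han and Xie \cite{HX} combined it with a general pseudoinverse-free step and obtained the iteration
\begin{equation}\label{mpfr}
x^{k+1}=x^k-\alpha T_1T_2^\top A^\top S_1S_2^\top(Ax^k-b)+\omega(x^k-x^{k-1}),\qquad k\geq1,
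\end{equation}
which they call mPFR. Here $\alpha>0$, $\omega\geq0$, and the matrices $S_1,S_2,T_1,T_2$ are drawn afresh in each step. Their main theorem \cite[Theorem 4.1]{HX} states that the residuals approach the least-squares residual linearly in mean square, up to a term that vanishes when \eqref{system} is consistent.

\subsection{Our contribution}

Write $r^k=Ax^k-b$ and let $r^*$ be the least-squares residual. Our analysis follows the quantity
\begin{equation}\label{energy}
V_k:=\|r^k-r^*\|^2+\|r^k-r^{k-1}\|^2.
\end{equation}
\begin{itemize}
\item[1.] We expand $V_{k+1}$ once and apply the Cauchy--Schwarz inequality to get $\E[V_{k+1}]\leq\theta\,\E[V_k]+\zeta$ with explicit $\theta$ and $\zeta$ (Theorem \ref{thm:energy}). The main theorem of \cite{HX} follows by comparing constants (Theorem \ref{thm:HX}).
\item[2.] The bound is also stronger. If $\eta$ denotes the factor obtained in \cite{HX} without momentum, then $\theta=\eta+2\omega^2$, whereas the factor obtained there with momentum is at least $\eta+4\omega$.
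\item[3.] For completeness, we give short proofs of the other momentum theorems of \cite{HX}. These are not needed for the main theorem.
\end{itemize}

\subsection{Related work}

The only earlier proof of the main theorem that we know is the one in \cite{HX}. It adapts the argument of Loizou and Richt\'arik \cite[Theorem 1]{LR} for consistent systems. The squared error is split into three expressions, and every occurrence of $r^k-r^{k-1}$ is converted into the errors at steps $k$ and $k-1$. Four applications of Young's inequality, together with bounds at both ends of the spectrum, lead to a recurrence $F_{k+1}\leq\gamma_1F_k+\gamma_2F_{k-1}+\zeta$. A separate lemma then solves this recurrence. Keeping $r^k-r^{k-1}$ as a variable removes both the conversion and the lemma.

The idea of tracking the last step is not new. Energies with a kinetic term are classical for inertial methods; see, for example, \cite{AA,ZK}. For Kaczmarz-type methods, the closest work is that of Morshed and Noor-E-Alam \cite[Theorem 4.3]{MN}. They treat feasible systems of inequalities, and bound the first moments of the error and of the last step through the eigenvalues of a $2\times2$ matrix. Our observation is that the unweighted sum \eqref{energy} gives a mean-square bound directly, allows inconsistent systems, and fits within the constants of \cite{HX}.

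For the expected iterates we use a Lyapunov function of Merkulov and Oseledets \cite{MO}, and we claim no novelty for that argument. Bollapragada, Chen and Ward \cite{BCW} and Garg and Derezi\'nski \cite{GD} prove that momentum accelerates the random iterates themselves when minibatches are used. Their results concern more specific sampling models and require a considerably longer spectral analysis.

\subsection{Organization}
Section 2 fixes the notation, Section 3 states the results, and Section 4 contains some closing comments. The Appendix gives the proofs, which use no result of \cite{HX}.

\section{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. Let $\sigma_{\min}(A)$ and $\sigma_{\max}(A)$ be the smallest and largest nonzero singular values of $A\neq0$, and put
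$$
\mu:=\frac{\sigma_{\min}^2(A)}{\|A\|_F^2},\qquad L:=\frac{\sigma_{\max}^2(A)}{\|A\|_F^2}.
$$
Let $M:=T_1T_2^\top A^\top S_1S_2^\top$, and let $M_k$ be the sample of $M$ used in step $k$ of \eqref{mpfr}. We work under the standing assumption of \cite{HX}.

\begin{assumption}\label{ass}
The matrices $M_1,M_2,\ldots$ are independent copies of $M$, and $\E[M]=A^\top/\|A\|_F^2$.
\end{assumption}

As in \cite{HX}, the iteration starts from an arbitrary point $x^1=x^0\in\R^n$. The symbol $\E_k$ denotes expectation conditional on $M_1,\ldots,M_{k-1}$. We set
$$
r^*:=AA^\dagger b-b,\qquad x_*^0:=A^\dagger b+(I-A^\dagger A)x^0,\qquad \beta:=\big\|\E[M^\top A^\top AM]\big\|.
$$
Second moments such as $\beta$ are understood to be finite whenever they occur in a statement. By definition, $\E[\|AMv\|^2]\leq\beta\|v\|^2$ for all $v\in\R^m$. Since $r^k-r^*\in\Range(A)$ and $A^\top r^*=0$, we also have
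\begin{equation}\label{pyth}
\|r^k\|^2=\|r^k-r^*\|^2+\|r^*\|^2.
\end{equation}

\section{Convergence with momentum}

\subsection{Convergence of residuals: Linear rate}

Our basic estimate holds for every stepsize and every momentum parameter.

\begin{theorem}\label{thm:energy}
For $\alpha>0$ and $\omega\geq0$, put
$$
\eta:=1-2\alpha\mu+2\alpha^2\beta,\qquad \theta:=\eta+2\omega^2,\qquad \zeta:=2\alpha^2\beta\|r^*\|^2.
$$
Then $\eta>0$, and the iterates of \eqref{mpfr} satisfy
$$
\E\big[\|r^{k+1}-r^*\|^2\big]\leq\E[V_{k+1}]\leq\theta^k\|r^0-r^*\|^2+\zeta\sum_{i=0}^{k-1}\theta^i,\qquad k\geq0.
$$
\end{theorem}

It implies the main theorem of Han and Xie, which we now state in full.

\begin{theorem}[{\cite[Theorem 4.1]{HX}}]\label{thm:HX}
Let $0<\alpha<\mu/\beta$ and $\omega\geq0$. Define
$$
\gamma_1:=1+3\omega+2\omega^2-(2\alpha+\alpha\omega)\mu+2\alpha^2\beta,\qquad
\gamma_2:=2\omega^2+\omega+\omega\alpha L,
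$$
and suppose that $\gamma_1+\gamma_2<1$. Put $q:=\frac12\big(\gamma_1+\sqrt{\gamma_1^2+4\gamma_2}\big)$ if $\omega>0$ and $q:=\gamma_1$ if $\omega=0$, and put $\tau:=q-\gamma_1$. Then $\tau\geq0$, $\gamma_1+\gamma_2\leq q<1$, and
$$
\E\big[\|r^{k+1}-r^*\|^2\big]\leq q^k(1+\tau)\|r^0-r^*\|^2+\frac{2\alpha^2\beta(1-q^k)\|r^*\|^2}{1-q},\qquad k\geq0.
$$
\end{theorem}

\begin{remark}
Let $\delta:=\alpha\mu-\alpha^2\beta>0$. The condition $\gamma_1+\gamma_2<1$ forces $\omega<\delta/2$ by \eqref{compare} below, while $\theta<1$ holds on the larger range $\omega<\sqrt{\delta}$. The case $\omega=0$ of Theorem \ref{thm:energy} gives \cite[Theorem 3.1]{HX} after a shift of the index.
\end{remark}

\subsection{Expected iterates: Accelerated rate}

The next statement is \cite[Theorem 4.2]{HX} with its constant made explicit.

\begin{theorem}\label{thm:mean}
Let $0<\alpha\leq1/L$ and $(1-\sqrt{\alpha\mu})^2<\omega<1$, and put $\lambda:=1+\omega-\alpha\mu$. Then $\lambda^2<4\omega$, and
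$$
\big\|\E[x^k-x_*^0]\big\|^2\leq\frac{4\alpha\|r^0-r^*\|^2}{(4\omega-\lambda^2)\|A\|_F^2}\,\omega^k,\qquad k\geq0.
$$
\end{theorem}

\subsection{Special cases}

Put $\beta_1:=\|\E[M^\top M]\|$ and $\beta_2:=\|\E[T_2T_1^\top A^\top AT_1T_2^\top]\|$. When $A$ has full column rank, the computation behind Theorem \ref{thm:energy} applies to the iterates.

\begin{theorem}\label{thm:full}
Let $A$ have full column rank, let $\kappa:=\beta_1\|A\|_F^2$, and let $0<\alpha<1/\kappa$ and $\omega\geq0$. Put $\eta_1:=1-2\alpha\mu(1-\alpha\kappa)$ and $\theta_1:=\eta_1+2\omega^2$. Then $\eta_1>0$, and
$$
\E\big[\|x^{k+1}-A^\dagger b\|^2\big]\leq\theta_1^k\|x^0-A^\dagger b\|^2+2\alpha^2\beta_1\|r^*\|^2\sum_{i=0}^{k-1}\theta_1^i,\qquad k\geq0.
$$
\end{theorem}

If the random step vanishes at the solution, then the additive term disappears and larger stepsizes are allowed.

\begin{theorem}\label{thm:exact}
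Consider any one of the following cases.
\begin{itemize}
\item[(a)] The system is consistent, and either $A$ has full column rank or $T_1=T_2=\sqrt\rho I$ for a constant $\rho>0$. Put $y^k:=x^k-x_*^0$ and $\kappa:=\beta_1\|A\|_F^2$.
\item[(b)] $S_1=S_2=\sqrt\rho I$ for a constant $\rho>0$. Put $y^k:=r^k-r^*$ and $\kappa:=\rho^2\beta_2\|A\|_F^2$.
\item[(c)] $Mr^*=0$ almost surely. Put $y^k:=r^k-r^*$ and $\kappa:=\beta/\mu$.
\end{itemize}
Let $0<\alpha<2/\kappa$ and $\omega\geq0$, and put $\eta_0:=1-\alpha\mu(2-\alpha\kappa)$. Then $\eta_0\geq0$, and
$$
\E\big[\|y^{k+1}\|^2\big]\leq(\eta_0+4\omega+\omega^2)^k\|y^0\|^2,\qquad k\geq0.
$$
\end{theorem}

These two results contain \cite[Theorems 4.4--4.7 and 4.10]{HX}. Indeed, in each of those theorems $\gamma_1+\gamma_2$ is given by \eqref{compare}, with $\eta_1$ or $\eta_0$ in place of $\eta$. It is therefore at least the factor obtained here, and the proof of Theorem \ref{thm:HX} applies unchanged. (The constant $\rho^2\beta_3$ in \cite[Theorem 4.7]{HX} equals $\beta_1$. We read the hypothesis of \cite[Theorem 4.10]{HX} as $Mr^*=0$, which is the form used in its proof.)

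\section{Concluding remarks}

The main theorem of \cite{HX} reduces to a one-step inequality for the sum \eqref{energy}. This also accounts for the factor $2$ in $2\alpha^2\beta$ and in $2\omega^2$: the random step and the momentum each enter both terms of the sum. As in \cite{HX,LR}, the mean-square factor increases with $\omega$. The bound thus shows that moderate momentum preserves linear convergence, but it does not explain the speedup seen in experiments. It would be interesting to know whether an equally short argument can give mean-square acceleration of the kind proved in \cite{GD}.

\section{Appendix. Proof of the main results}

\subsection{Proof of Theorems \ref{thm:energy} and \ref{thm:HX}}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
Let $H:=\E[AM]=AA^\top/\|A\|_F^2$. For $v\in\Range(A)$ we have $\langle v,Hv\rangle\geq\mu\|v\|^2$ and, by Jensen's inequality, $\|Hv\|^2\leq\beta\|v\|^2$. Hence
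\begin{equation}\label{cross}
\|v-2\alpha Hv\|^2\leq(1-4\alpha\mu+4\alpha^2\beta)\|v\|^2=(2\eta-1)\|v\|^2,
\end{equation}
and in particular $\eta>0$.

Fix $k\geq1$ and write $e:=r^k-r^*$, $d:=r^k-r^{k-1}$ and $g:=AM_kr^k$. Then $\E_k[g]=Hr^k=He$, and $\E_k[\|g\|^2]\leq\beta(\|e\|^2+\|r^*\|^2)$ by \eqref{pyth}. Since $r^{k+1}-r^k=\omega d-\alpha g$, we obtain
\begin{equation}\label{chain}
\begin{aligned}
\E_k[V_{k+1}]
&=\E_k\big[\|e+\omega d-\alpha g\|^2+\|\omega d-\alpha g\|^2\big]\\
&=\underbrace{\|e\|^2-2\alpha\langle e,He\rangle+2\alpha^2\E_k[\|g\|^2]}_{\leq\,\eta\|e\|^2+\zeta}
+2\omega\langle d,e-2\alpha He\rangle+2\omega^2\|d\|^2\\
&\leq\big(\sqrt{\eta}\,\|e\|+\sqrt2\,\omega\|d\|\big)^2+\zeta\\
&\leq(\eta+2\omega^2)V_k+\zeta.
\end{aligned}
\end{equation}
The third line uses $\langle d,e-2\alpha He\rangle\leq\sqrt{2\eta}\,\|d\|\|e\|$, which follows from \eqref{cross}. The last line is the Cauchy--Schwarz inequality in $\R^2$. Now take expectations and iterate, starting from $V_1=\|r^0-r^*\|^2$.
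\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HX}]
Only the constants remain to be compared. We have
\begin{equation}\label{compare}
\gamma:=\gamma_1+\gamma_2=\eta+4\omega+4\omega^2+\alpha\omega(L-\mu),
\end{equation}
so $\theta\leq\gamma<1$. The number $q$ is the larger root of $p(t):=t^2-\gamma_1t-\gamma_2$; for $\omega=0$ this holds because $\gamma_2=0$ and $\gamma_1=\eta\geq0$. Since $p(\gamma)=\gamma_2(\gamma-1)\leq0<1-\gamma=p(1)$, we get $\gamma\leq q<1$, and so $\tau\geq\gamma_2\geq0$. In Theorem \ref{thm:energy} we may therefore replace $\theta$ by $q$ and multiply the first term by $1+\tau$. This is the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}

\begin{proof}
Put $s^k:=\E[x^k-x_*^0]$ and $B:=(1+\omega)I-\alpha A^\top A/\|A\|_F^2$. Since $A^\top Ax_*^0=A^\top b$, taking expectations in \eqref{mpfr} gives $s^{k+1}=Bs^k-\omega s^{k-1}$. As $s^1=s^0=A^\dagger(Ax^0-b)$, every $s^k$ lies in the $B$-invariant subspace $\Range(A^\top)$. On this subspace the symmetric matrix $B$ has eigenvalues in $[0,\lambda]$. The hypothesis on $\omega$ gives $(1-\sqrt\omega)^2<\alpha\mu$, that is, $\lambda<2\sqrt\omega$.

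Following \cite{MO}, let $Q_k:=\|s^{k+1}\|^2-\langle s^{k+1},Bs^k\rangle+\omega\|s^k\|^2$. Using the recursion twice, we find
$$
Q_k=\omega\big(\|s^k\|^2-\langle s^{k+1},s^{k-1}\rangle\big)=\omega Q_{k-1},\qquad k\geq1.
$$
Completing the square in $s^{k+1}$ then yields
$$
\Big(\omega-\frac{\lambda^2}{4}\Big)\|s^k\|^2\leq\omega\|s^k\|^2-\frac14\|Bs^k\|^2\leq Q_k=\omega^kQ_0.
$$
Finally, $Q_0=\alpha\|As^0\|^2/\|A\|_F^2$ and $As^0=r^0-r^*$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:full} and \ref{thm:exact}}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Now let $H:=\E[MA]=A^\top A/\|A\|_F^2$, $e:=x^k-A^\dagger b$, $d:=x^k-x^{k-1}$ and $g:=M_kr^k$, so that $\E_k[g]=He$. For all $v\in\R^n$ we have $\langle v,Hv\rangle\geq\mu\|v\|^2$. Jensen's inequality and \eqref{pyth} give
$$
\|Hv\|^2\leq\beta_1\|Av\|^2=\kappa\langle v,Hv\rangle,\qquad
\E_k[\|g\|^2]\leq\kappa\langle e,He\rangle+\beta_1\|r^*\|^2.
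$$
Since $\alpha\kappa<1$, it follows that $\|v-2\alpha Hv\|^2\leq(2\eta_1-1)\|v\|^2$, so $\eta_1>0$. It also follows that the braced expression in \eqref{chain} is at most $\eta_1\|e\|^2+2\alpha^2\beta_1\|r^*\|^2$. Thus \eqref{chain} holds for $\|x^k-A^\dagger b\|^2+\|x^k-x^{k-1}\|^2$ with these constants, and we iterate as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
In case (a) put $G_k:=M_kA$ and $\mathcal R:=\Range(A^\top)$. In cases (b) and (c) put $G_k:=AM_k$ and $\mathcal R:=\Range(A)$. In every case $M_kr^*=0$, so
$$
y^{k+1}=y^k-\alpha G_ky^k+\omega(y^k-y^{k-1}).
$$
All $y^k$ lie in $\mathcal R$, because $y^1=y^0\in\mathcal R$ and $\Range(G_k)\subseteq\mathcal R$. Let $H:=\E[G_k]$ and $v\in\mathcal R$. Then $\langle v,Hv\rangle\geq\mu\|v\|^2$. In the three cases $\E[\|G_kv\|^2]$ is bounded by $\beta_1\|Av\|^2$, $\rho^2\beta_2\|A^\top v\|^2$ and $\beta\|v\|^2$, respectively, and hence always by $\kappa\langle v,Hv\rangle$. Therefore $\E[\|v-\alpha G_kv\|^2]\leq\eta_0\|v\|^2$, and $0\leq\eta_0<1$.

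Let $f_k:=(\E[\|y^k\|^2])^{1/2}$ and $h_k:=(\E[\|y^k-y^{k-1}\|^2])^{1/2}$. Write $\alpha G_ky^k=y^k-(y^k-\alpha G_ky^k)$. The triangle inequality in mean square gives a pair of estimates of the type used in \cite{MN}:
$$
f_{k+1}\leq\sqrt{\eta_0}\,f_k+\omega h_k,\qquad h_{k+1}\leq2f_k+\omega h_k.
$$
Put $W_k:=f_k^2+\frac\omega2h_k^2$. By the Cauchy--Schwarz inequality, $(af_k+\omega h_k)^2\leq(a^2+2\omega)W_k$ for every $a\in\R$. Hence
$$
W_{k+1}\leq\Big(\eta_0+2\omega+\frac\omega2(4+2\omega)\Big)W_k=(\eta_0+4\omega+\omega^2)W_k,
$$
and the claim follows from $W_1=\|y^0\|^2$.
\end{proof}

\end{document}
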